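# Tight Bounds for the Pareto Set of the Planar Multi-Criteria Minmax Regret Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the unconstrained planar minisum location problem with squared Euclidean distances in which each of $Q\ge2$ decision makers minimizes the maximum regret over finitely many scenarios, $n$ in total. For two criteria, we show that the Pareto set consists of two paths in farthest-point Voronoi diagrams joined by at most one segment. It has at most $n-1$ segments, and this is sharp. For $Q$ criteria, it is the region enclosed by $Q$ trees and fewer than $8n$ such joining segments. It has $O(n\alpha(Q))$ vertices, where $\alpha$ is the inverse Ackermann function, and this bound is tight in the worst case. The set can be constructed on a real RAM in $O(n\alpha(Q)\log Q\log n+Q^2\log^3n)$ time. For fixed $Q$ this is $O(n\log n)$, which is optimal.

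KEY WORDS: multi-criteria location; minmax regret; farthest-point Voronoi diagram; combinatorial complexity

## 1. INTRODUCTION

A facility must often be placed before its demand is known, by several parties who disagree about which demand scenarios matter. If each party judges a site by its worst regret, the sites worth negotiating over are the Pareto-optimal ones. It is then useful to know how complicated this set can be and how fast it can be drawn.

Fernández, Nickel, Puerto and Rodríguez-Chía (2001) introduced this model for squared Euclidean distances. Their main result (Theorem 5.1 with Proposition 5.1) expresses the Pareto set as the union, over all triples of criteria, of the regions enclosed by three bicriteria chains. With at most $K$ scenarios per criterion, they find each chain in $O(K^3\log K)$ time by searching a graph for which they give a bound of $O(K^2)$ vertices. They do not bound the size of the whole set.

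The description by subproblems holds in much greater generality. See Ward (1989) for convex objectives, Rodríguez-Chía and Puerto (2002) for planar convex location problems, and Puerto and Rodríguez-Chía (2008) for constrained strictly quasiconvex ones. Nickel *et al.* (2005) give algorithms for ordered median criteria with polyhedral gauges, and Ohsawa *et al.* (2007) treat squared distances by means of Voronoi diagrams and arrangements. The closest precursor of our bicriteria theorem is Ohsawa (1999), who describes the trade-off between a quadratic minisum and a minimax objective through the farthest-point Voronoi diagram. In our terms, that is the case of two criteria, one of which has a single scenario. We know of no earlier tight bound for the general regret model.

We replace the search for chains by an explicit formula, and we determine the worst-case size of the Pareto set. With $n$ scenarios in total, the results are as follows.

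1. A bicriteria chain is a path in one Voronoi tree, followed by at most one segment, called the *bridge*, and then a path in the other tree. It has at most $2K-1$ segments and is computed in optimal $O(K\log K)$ time.
2. For any $Q$, fewer than $8n$ bridges together with $Q$ subtrees enclose the Pareto set. Fewer than $9n$ bicriteria chains also suffice.
3. The Pareto set has $O(n\alpha(Q))$ vertices. For $Q\ge3$ and $K\ge6$, the worst case is $\Theta(QK\alpha(Q))$.

The factor $\alpha(Q)$ enters through theorems of Har-Peled (1999) and Wiernik and Sharir (1988). The new ingredients are the chain formula, the linear bound on the number of bridges, and the realization of polygonal envelopes as Pareto boundaries.

Section 2 sets up the model. Sections 3, 4 and 5 treat one, two and arbitrarily many criteria, respectively. Section 6 lists what remains open.

## 2. THE MODEL

Let $A\subset\mathbb R^2$ be a finite set of existing facilities. A scenario is a vector $w\ge0$ with $\sum_{a\in A}w_a=1$. The function $\sum_a w_a\|x-a\|^2$ is minimized at $x(w)=\sum_a w_aa$, and the regret of a location $x$ equals $\|x-x(w)\|^2$ (Fernández *et al.*, 2001, Lemma 2.1).

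Decision maker $i\in\{1,\dots,Q\}$ has a finite nonempty set $W^i$ of scenarios. Put
$$P_i=\{x(w):w\in W^i\},\qquad n_i=|P_i|,\qquad n=\sum_i n_i .$$
Scenarios of one criterion with the same $x(w)$ are thus counted once, while points of different sets $P_i$ are always counted as different. Any finite nonempty sets $P_i$ can occur, as unit weight vectors show. The $i$th criterion is
$$R_i=r_i^2,\qquad r_i(x)=\max_{p\in P_i}\|x-p\|.$$
The function $r_i$ is convex, and $R_i$ is strictly convex with a unique minimizer $c_i$. Define
$$F_i(x)=\{p\in P_i:\|x-p\|=r_i(x)\},\qquad F(x)=\bigcup_iF_i(x),$$
and let $V_p=\{x:p\in F_i(x)\}$ for $p\in P_i$. Each $V_p$ is a closed convex polyhedron, and $F_i(y)\subseteq F_i(x)$ for all $y$ near $x$. The directional derivatives are
$$R_i'(x;u)=2\max_{p\in F_i(x)}\langle x-p,u\rangle.\tag{1}$$

We write $E=\mathcal X^*_{\rm par}(W^1,\dots,W^Q)$ for the Pareto set of $(R_1,\dots,R_Q)$ on $\mathbb R^2$, and $C_{ij}=\mathcal X^*_{\rm par}(W^i,W^j)$ for $i\neq j$. For a compact set $Z$, $\operatorname{encl}(Z)$ denotes the complement of the unbounded component of $\mathbb R^2\setminus Z$. The following facts are standard and apply to any subfamily of the criteria.

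**Lemma 2.1**

(a) $x\in E$ if and only if $x\in\operatorname{conv}F(x)$. In particular, $E$ is a finite union of points, segments and compact convex polygons, and $C_{ij}\subseteq E$.

(b) If $x\notin E$, there is a unit vector $u$ with $\langle p-x,u\rangle<0$ for all $p\in F(x)$.

(c) If $Z$ is closed and $\partial E\subseteq Z\subseteq E$, then $E=\operatorname{encl}(Z)$.

*Proof.* Let $x\in\operatorname{conv}F(x)$ and $y\ne x$. For some $i$ and some $p\in F_i(x)$ we have $\langle p-x,y-x\rangle\le0$, so $r_i(y)>r_i(x)$. Hence $x\in E$.

If $x\notin\operatorname{conv}F(x)$, separation gives $u$ as in (b). By (1) and convexity, $-u$ is a strict descent direction of all criteria at each point of the half-line $x+\mathbb R_{\ge0}u$. This half-line therefore misses $E$. It follows that $E$ is the union of the sets $\operatorname{conv}(S)\cap\bigcap_{p\in S}V_p$ over nonempty $S\subseteq\bigcup_iP_i$. This proves (a) and (b).

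The half-lines show that $\mathbb R^2\setminus E$ is connected. It is open and unbounded, misses $Z$, and has its boundary in $Z$. This gives (c). □

A *vertex* of a polygonal set is a boundary point near which the boundary is not a straight segment passing through that point. The remaining pieces of the boundary are its *edges*.

## 3. THE PROBLEM WITH ONE REGRET CRITERION

For $n_i\ge2$, let $T_i=\{x:|F_i(x)|\ge2\}$ be the farthest-point Voronoi diagram of $P_i$. It is a straight-line tree containing $c_i$. It has at most $n_i$ ends, all at infinity, and at most $n_i-2$ vertices. It can be built in $O(n_i\log n_i)$ time (Shamos and Hoey, 1975). For $n_i=1$ we put $T_i=\{c_i\}$. The path in $T_i$ between $x$ and $y$ is denoted by $T_i[x,y]$.

**Lemma 3.1**

Let $u$ and $v$ be unit vectors.

(a) Suppose $p\in F_i(p+\lambda v)$ with $\lambda>0$. Then $F_i(p+\mu v)=\{p\}$ for all $\mu>\lambda$, and $\langle b-p,v\rangle>0$ for all $b\in P_i\setminus\{p\}$.

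(b) Let $y$ minimize $R_i$ on the line $x+\mathbb Ru$. Then $\langle x-y,u\rangle\ge0$ if and only if some $b\in F_i(x)$ satisfies $\langle b-x,u\rangle\le0$.

*Proof.* Part (a) holds because $P_i$ lies in the disc of radius $\lambda$ centred at $p+\lambda v$. In (b), both conditions are equivalent to $R_i'(x;u)\ge0$, by strict convexity and (1). □

Our size lower bounds use the fact that, after flattening, any piecewise linear graph is a path in a Voronoi tree.

**Lemma 3.2**

Let $g:[0,\infty)\to\mathbb R$ be continuous with exactly $k$ maximal linear pieces, and let $\gamma(t)=(t,\varepsilon g(t))$. For every sufficiently small $\varepsilon>0$ there is a set $P_i$ of $k+1$ points with the following properties.

(a) $c_i=\gamma(0)$.

(b) As $\varepsilon\to0$, each point of $P_i$ tends to $(0,1)$ or to $(0,-1)$. We call it *upper* or *lower* accordingly.

(c) For each edge of $\gamma$, some upper point and some lower point belong to $F_i(y)$ for all $y$ on that edge. In particular, $\gamma$ lies in $T_i$.

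*Proof.* Let the $m$th edge start at $y_{m-1}$ and have inclination $\varphi_m$. Put
$$a_1=y_0+(-\sin\varphi_1,\cos\varphi_1),\qquad b_1=y_0-(-\sin\varphi_1,\cos\varphi_1).$$
Suppose that $m<k$ and that $a_m,b_m$ are mirror images in the line of edge $m$. If $\varphi_{m+1}>\varphi_m$, keep $b_{m+1}=b_m$, and obtain $a_{m+1}$ by rotating $a_m$ counterclockwise about $y_m$ through $2(\varphi_{m+1}-\varphi_m)$. Otherwise keep $a_{m+1}=a_m$, and rotate $b_m$ clockwise about $y_m$ through $2(\varphi_m-\varphi_{m+1})$.

In both cases $a_{m+1},b_{m+1}$ are mirror images in the line of edge $m+1$. All the angles tend to zero with $\varepsilon$, which gives (b). For small $\varepsilon$, the new point lies on the open left arc between $a_m$ and $b_m$ of the circle through them centred at $y_m$.

For $y$ on edge $m$, let $D(y)$ be the disc centred at $y$ with $a_m,b_m$ on its boundary. The chord $[a_m,b_m]$ divides it into a closed left cap and a closed right cap. As $y$ moves to the right along the edge, the left cap shrinks and the right cap grows. The same happens when the chord changes at $y_m$, because of the position of the new point. The caps are therefore nested along all of $\gamma$.

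The points $a_l,b_l$ lie in both caps while $y$ is on edge $l$. Hence they lie in every earlier left cap and every later right cap. So each $D(y)$ contains all the constructed points, which proves (c). Each new point is strictly to the left of the preceding chord, so the $k+1$ points are distinct. Finally, $y_0$ is the midpoint of two of its farthest points, and (a) follows from Lemma 2.1(a). □

## 4. THE PROBLEM WITH TWO REGRET CRITERIA

The structure of $C_{ij}$ is governed by the square roots of the two regrets. We define the *bridge* of the pair as
$$M_{ij}=\operatorname*{argmin}_{x\in\mathbb R^2}\big(r_i(x)+r_j(x)\big).$$
It is a nonempty compact convex subset of $C_{ij}$.

**Lemma 4.1**

If $p\in P_i$, $q\in P_j$ and the set $[p,q]\cap V_p\cap V_q$ is nonempty, then it equals $M_{ij}$. Conversely, if $M_{ij}$ has more than one point, then it has this form.

*Proof.* For all $x$,
$$r_i(x)+r_j(x)\ge\|x-p\|+\|x-q\|\ge\|p-q\|,$$
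with equality throughout exactly on $[p,q]\cap V_p\cap V_q$. This proves the first assertion.

Let $\sigma\subseteq M_{ij}$ be a nondegenerate segment with midpoint $x$, and choose $p\in F_i(x)$ and $q\in F_j(x)$. The convex functions $r_i,r_j$ have constant sum on $\sigma$, so both are affine there. On $\sigma$, the function $\|\cdot-p\|-r_i$ is convex, nonpositive and zero at $x$, so it vanishes. The same holds for $q$ and $r_j$.

Thus $\sigma\subseteq V_p\cap V_q$, and the distances to $p$ and $q$ are affine on $\sigma$ with constant sum. This forces $p$ and $q$ to lie on the line of $\sigma$, on opposite sides of its relative interior. □

Consequently $M_{ij}=[z_{ij},z_{ji}]$ is a segment or a point, where $z_{ij}$ is the unique minimizer of $r_i$ on $M_{ij}$.

**Theorem 4.1**

For $i\ne j$,
$$C_{ij}=T_i[c_i,z_{ij}]\;\cup\;[z_{ij},z_{ji}]\;\cup\;T_j[z_{ji},c_j].\tag{2}$$
This chain has at most $n_i+n_j-1$ segments.

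*Proof.* We first check that $r_i$ maps $C_{ij}$ homeomorphically onto $I=[r_i(c_i),r_i(c_j)]$. Two distinct Pareto points with equal $r_i$ would have equal $r_j$, and their midpoint would dominate them. So the map is injective. Its image lies in $I$, since $c_j$ dominates every point with $r_i>r_i(c_j)$.

For $\rho\in I$, the unique minimizer $x$ of $R_j$ on $\{r_i\le\rho\}$ is Pareto-optimal. If $r_i(x)<\rho$, then $x$ is a local minimizer of $R_j$, so $x=c_j$, contrary to $\rho\le r_i(c_j)$. The map is thus onto $I$, and it is a homeomorphism by compactness. Hence $C_{ij}$ is a simple arc from $c_i$ to $c_j$, possibly a point, and $M_{ij}$ is a subarc.

Let $x\in C_{ij}$ satisfy $r_i(x)<r_i(z_{ij})$, and suppose that $x\notin T_i$. Then $F_i(x)=\{p\}$ with $p\ne x$, and $r_i$ has the unit gradient $v=(x-p)/\|x-p\|$ at $x$. By Lemma 2.1(a), $x\in[p,\bar q]$ for some $\bar q\in\operatorname{conv}F_j(x)$. Therefore
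$$\bar q=x+\mu v,\qquad 0\le\mu\le r_j(x).$$
Put $\kappa=\mu/r_j(x)$, or $\kappa=0$ if $r_j(x)=0$. Then $\kappa\in[0,1]$ and $-\kappa v$ is a subgradient of $r_j$ at $x$. It follows that $x$ minimizes $\kappa r_i+r_j$, so
$$\kappa r_i(x)+r_j(x)\le\kappa r_i(z_{ij})+r_j(z_{ij}).$$
Adding $(1-\kappa)r_i(x)\le(1-\kappa)r_i(z_{ij})$ gives $x\in M_{ij}$. This contradicts the definition of $z_{ij}$.

Since $T_i$ is closed and contains $c_i$, the subarc from $c_i$ to $z_{ij}$ lies in $T_i$. A simple arc in a tree is the path between its endpoints. Exchanging $i$ and $j$ completes the proof of (2). A path in $T_i$ has at most $n_i-1$ segments, which gives the count. □

So two points determine the chain, and the diagrams never have to be overlaid. We find these points with the multidimensional search technique of Megiddo (1984). Buchin, Krallmann and Staals (2026) carry out a related search in several farthest-point diagrams for the objective $\max_i r_i$. We work on a real RAM in which algebraic problems of constant size take constant time.

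**Lemma 4.2**

After $O(n\log n)$ preprocessing time, any $z_{ij}$ can be computed in $O(\log^3n)$ time.

*Proof.* Take a triangle $\Delta$ containing all the sets $P_i$, and hence $E$, in its interior. Triangulate each diagram within $\Delta$ and build the structure of Kirkpatrick (1983). It locates a point by $O(\log n)$ tests of that point against lines.

The point $z_{ij}$ minimizes $\Phi=(r_i+r_j,\,r_i)$ in the lexicographic order. A value of $\Phi$ costs $O(\log n)$ time. Moreover, $\Phi$ is strictly quasiconvex. Indeed, at an interior point of a segment, $r_i+r_j$ is below its larger endpoint value unless it is constant on the segment. In that case $r_i$ is below its larger endpoint value, by strict convexity of $R_i$.

To minimize $\Phi$ on $\ell\cap\Delta$ for a line $\ell$, run both point locations on the unknown minimizer. Each nontrivial test asks on which side of a known point of $\ell$ the minimizer lies. It is answered by evaluating $\Phi$ at that point and at infinitesimal distance on either side. We end with two triangles containing the minimizer. On their intersection $\Phi$ has an explicit formula, which is minimized in constant time. The total is $O(\log^2n)$.

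Now run both point locations on $z_{ij}$ itself. A test against a line that misses the interior of $\Delta$ is trivial. For any other line, compare the minima of $\Phi$ on that line and on two infinitesimally close parallels. This decides the test, because the minimum is strictly quasiconvex as a function of the offset. After $O(\log n)$ tests, a problem of constant size remains. The two nested infinitesimals are handled symbolically at constant cost per operation. □

**Algorithm 4.1**

*Input:* $P_1,P_2$.

*Output:* $C_{12}$.

*Steps:*

1. Construct and preprocess $T_1,T_2$, and find $c_1,c_2$ on them.
2. Compute $z_{12}$ and $z_{21}$ by Lemma 4.2.
3. Report the chain (2).

The running time is $O(n\log n)$. Neither this bound nor the segment count can be improved.

**Proposition 4.1**

(a) For all $n_1,n_2\ge2$, there is an instance in which $C_{12}$ has exactly $n_1+n_2-1$ maximal segments.

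(b) Listing $C_{12}$ in order is at least as hard as sorting $n-4$ distinct real numbers. It therefore takes $\Omega(n\log n)$ time in the algebraic computation tree model.

*Proof.* (a) Apply Lemma 3.2 to functions with $n_1-1$ and $n_2-1$ pieces and all breakpoints in $(0,1)$. Transform the second set by $x\mapsto(6,1)-x$. Let $p$ be the lower point associated with the last edge of the first path, and let $q$ be the image of the corresponding point for the second path.

As $\varepsilon\to0$, we have $p\to(0,-1)$ and $q\to(6,2)$. So $[p,q]$ crosses the two last edges transversally, near $(2,0)$ and $(4,1)$. By Lemmas 3.1(a) and 4.1, the part between these crossings is $M_{12}$. By (2), the chain uses every edge of both paths as well as the bridge.

(b) Given distinct numbers in $(0,1)$, adjoin $0$ and $1$. Let $P_1$ consist of $b=(0,-2)$ and its mirror images in the tangents to $y=t^2$ at these abscissae. Let $P_2=\{q\}$ with $q=(1,1)$.

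Then $V_b$ is the region on or above all the tangents, $c_1=(0,0)$, and $q\in T_1\cap V_b$. Lemma 4.1 gives $q\in M_{12}$. A nondegenerate bridge would force $|F_1(q)|=1$ by Lemma 3.1(a), so $M_{12}=\{q\}$. Hence $C_{12}$ follows $\partial V_b$ from $(0,0)$ to $(1,1)$, and its slopes give the numbers in increasing order. □

**Example 4.1**

The bicriteria example of Fernández *et al.* (2001) has $P_1=\{(1,10),(1,5)\}$ and $P_2=\{(8,8),(10,1)\}$. Lemma 4.1 applies with $p=(1,10)$ and $q=(10,1)$. Intersecting $[p,q]$ with the two bisectors gives the chain
$$(1,\tfrac{15}2),\quad(\tfrac72,\tfrac{15}2),\quad(\tfrac{127}{18},\tfrac{71}{18}),\quad(9,\tfrac92).$$

## 5. THE PROBLEM WITH ANY NUMBER OF REGRET CRITERIA

We state the main result first and then develop the lemmas it requires. Let
$$S_i=\bigcup_{j\ne i}T_i[c_i,z_{ij}].$$
This is a subtree of $T_i$ with $O(n_i)$ edges, and it is contained in $E$.

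**Theorem 5.1**

Let $Q\ge2$. No general position is assumed.

(a) There is a set $B$ of fewer than $8n$ pairs of criteria such that
$$E=\operatorname{encl}\Big(\bigcup_{i=1}^QS_i\;\cup\bigcup_{\{i,j\}\in B}M_{ij}\Big).$$

(b) There is a set $B'$ of fewer than $9n$ pairs such that $E=\operatorname{encl}\big(\bigcup_{\{i,j\}\in B'}C_{ij}\big)$.

(c) $E$ has $O(n\alpha(Q))$ vertices and edges.

(d) For all $Q\ge3$ and $K\ge6$, there is an instance with $n_i\le K$ for every $i$ in which $E$ has $\Omega(QK\alpha(Q))$ vertices.

The first lemma is a case of the known reduction to subproblems (Ward, 1989; Fernández *et al.*, 2001). We include a short proof.

**Lemma 5.1**

$\partial E\subseteq\bigcup_{i<j}C_{ij}$.

*Proof.* Let $x\in E$ lie on no $C_{ij}$. By Lemma 2.1(a) and Carathéodory's theorem, $x$ is in the convex hull of farthest points of three different criteria, say $1,2,3$.

Consider all triples $(a_1,a_2,a_3)$ with $a_k\in\operatorname{conv}F_k(x)$. The point $x$ never lies on a segment $[a_k,a_l]$, since it would then belong to $C_{kl}$. The triples whose convex hull contains $x$ therefore form a nonempty open and closed subset of a connected set. So $x$ is interior to every such triangle.

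For $y$ near $x$ we have $F_k(y)\subseteq F_k(x)$, and hence $y\in\operatorname{conv}F(y)$. Thus $x$ is interior to $E$. □

There are $\binom Q2$ bridges, and we must show that $O(n)$ of them suffice on $\partial E$. For a unit vector $v$, let $u$ denote its counterclockwise rotation through $\pi/2$. In the same way $u'$ corresponds to $v'$.

**Definition 5.1**

A *contact of direction $v$* is a triple $(p,x,q)$ with $p\in F_i(x)$ and $q\in F_j(x)$ for some $i\ne j$, such that $x-p$ and $q-x$ are positive multiples of $v$, and
$$\text{for every }k\text{ there is }b\in F_k(x)\text{ with }\langle b-x,u\rangle\le0.\tag{3}$$
We call $p$, $x$ and $q$ its *left*, *middle* and *right* points.

Only finitely many directions occur, since $p$ and $q$ determine $v$. A reflection $\rho$ of the plane turns a contact $(p,x,q)$ into the contact $(\rho q,\rho x,\rho p)$ and reverses the circular order of directions. We use this symmetry twice below.

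**Lemma 5.2**

If $x\in\partial E$ lies in the relative interior of a nondegenerate bridge, then $x$ is the middle point of a contact.

*Proof.* Take points outside $E$ converging to $x$, with unit vectors as in Lemma 2.1(b). Along a subsequence, these vectors converge to some $u$. Since $F_k(y)\subseteq F_k(x)$ for $y$ near $x$, condition (3) holds.

Let $p,q$ be the points given by Lemma 4.1 for the bridge $M_{ij}$. Lemma 3.1(a) gives $F_i(x)=\{p\}$ and $F_j(x)=\{q\}$. As $x$ lies strictly between $p$ and $q$, condition (3) forces $u\perp q-p$. So $(p,x,q)$ or $(q,x,p)$ is a contact. □

**Lemma 5.3**

The middle points of all contacts of a given direction lie on a single bridge.

*Proof.* Let $(p,x,q)$ and $(p',x',q')$ have direction $v$, with $\langle x'-x,v\rangle\ge0$ and $p\in P_i$. Let $y$ be the point where the line $pq$ meets $x'+\mathbb Ru$. By Lemma 3.1(a), $p\in F_i(y)$. Since $y$ is the point of $x'+\mathbb Ru$ nearest to $p$, it minimizes $R_i$ on that line.

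Condition (3) at $x'$ and Lemma 3.1(b) now give $\langle x'-x,u\rangle=\langle x'-y,u\rangle\ge0$. The same argument with $q'$ and the line $x+\mathbb Ru$ gives the reverse inequality. Hence all contacts of direction $v$ lie on one line.

For their finitely many left points $p$, the half-lines $V_p\cap(p+\mathbb R_{>0}v)$ are nested. Choose $p$ with the largest half-line, and choose a right point $q$ in the same way. Then all middle points lie in $[p,q]\cap V_p\cap V_q$.

If $p$ and $q$ belong to different criteria, this set is a bridge by Lemma 4.1. Otherwise it contains only the midpoint of $[p,q]$. There is then just one middle point, and it lies on the bridge of its own contact, again by Lemma 4.1. □

It remains to count the directions. The next lemma says that the outward normal half-lines at two contacts do not cross, just as for a convex polygon, although $E$ need not be convex.

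**Lemma 5.4**

Let $(p,x,q)$ and $(p',x',q')$ be contacts of directions $v$ and $v'$, where $v'$ is a clockwise rotation of $v$ through an angle in $(0,\pi/2)$. Then $\langle x'-x,v\rangle$ and $\langle x'-x,v'\rangle$ are not both negative.

*Proof.* Suppose they are. Write $x-x'=Ld$ with $L>0$ and $\|d\|=1$. Measured counterclockwise from $d$, the angles $\theta,\theta'$ of $v,v'$ satisfy
$$-\pi/2<\theta'<\theta<\pi/2.$$
Reflecting the plane and exchanging the two contacts replaces $(\theta,\theta')$ by $(-\theta',-\theta)$. We may therefore assume $\theta+\theta'\ge0$. Then $\theta\ge|\theta'|$ and $\theta>0$.

Let $p'\in P_i$. We have
$$r_i(x)\ge\|x-p'\|\ge\langle x-p',v'\rangle=r_i(x')+L\cos\theta'.$$
If $\theta'\ne0$, the second inequality is strict. If $\theta'=0$, then $\cos\theta'>\cos\theta$. In both cases
$$r_i(x)-r_i(x')>L\cos\theta.\tag{4}$$

By (3), some $b\in F_i(x)$ has $\langle x-b,u\rangle\ge0$. The unit vector $g=(x-b)/r_i(x)$ thus has its angle in $[\theta,\theta+\pi]$, so $\langle d,g\rangle\le\cos\theta$. Therefore
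$$r_i(x')\ge\langle x'-b,g\rangle=r_i(x)-L\langle d,g\rangle\ge r_i(x)-L\cos\theta,$$
which contradicts (4). □

**Lemma 5.5**

Let $v,v',v''$ be distinct directions, in clockwise order on an arc shorter than $\pi/2$. Let $x'$ be the middle point of a contact of direction $v'$. Suppose that two contacts of directions $v$ and $v''$ have the same right point $s$, or the same left point $s$. Then $\langle s-x',u'\rangle\le0$.

*Proof.* By reflection, it suffices to treat a right point $s\in P_j$. Suppose that $\langle s-x',u'\rangle>0$. By (3), choose $b\in F_j(x')$ with $\langle b-x',u'\rangle\le0$, and put $e=s-b$. Then $\langle e,u'\rangle>0$.

Lemma 3.1(a) gives $\langle e,v\rangle>0$ and $\langle e,v''\rangle>0$. Since $v'$ is a positive combination of $v$ and $v''$, also $\langle e,v'\rangle>0$.

Let $x''=s-\lambda v''$, with $\lambda>0$, be the middle point of the contact of direction $v''$. Write
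$$v''=\cos\delta\,v'-\sin\delta\,u',\qquad x''-x'=Xv'+Yu',$$
where $0<\delta<\pi/2$. Then $Y=\langle s-x',u'\rangle+\lambda\sin\delta>0$.

Adding $\|x''-s\|^2\ge\|x''-b\|^2$ and $\|x'-b\|^2\ge\|x'-s\|^2$ yields
$$0\ge\langle x''-x',e\rangle=X\langle e,v'\rangle+Y\langle e,u'\rangle.$$
Hence $\langle x''-x',v'\rangle=X<0$, and also $\langle x''-x',v''\rangle=X\cos\delta-Y\sin\delta<0$. This contradicts Lemma 5.4. □

**Proposition 5.1**

There are at most $8n-4$ contact directions.

*Proof.* Divide the unit circle into four half-open quarters. Let $v_1,\dots,v_m$ be the contact directions in one quarter, in clockwise order. Fix one contact $(p_l,x_l,q_l)$ for each. We claim that for every $l<m$,

> $l$ is the last index with right point $q_l$, or $l+1$ is the first index with left point $p_{l+1}$.

Suppose not. Then $q:=q_l=q_h$ for some $h\ge l+1$, and $p:=p_{l+1}=p_f$ for some $f\le l$. We have
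$$\langle q-x_{l+1},u_{l+1}\rangle\le0,\qquad\langle p-x_l,u_l\rangle\le0.$$
The first inequality is trivial if $h=l+1$, and the second is trivial if $f=l$. In the other cases they follow from Lemma 5.5.

Since $p-x_{l+1}\perp u_{l+1}$ and $q-x_l\perp u_l$, we obtain
$$\langle p-q,u_{l+1}\rangle\ge0\ge\langle p-q,u_l\rangle.$$
This means that $p-q$ is a nonnegative combination of $v_l$ and $v_{l+1}$. Consequently
$$x_{l+1}-x_h=(x_{l+1}-p)+(p-q)+(q-x_h)$$
is a nonnegative combination of $v_l,v_{l+1},v_h$, with a positive coefficient on $v_{l+1}$. Its scalar products with $v_{l+1}$ and $v_h$ are therefore positive. If $h=l+1$, this is impossible because the vector is zero. If $h>l+1$, it contradicts Lemma 5.4. The claim follows.

The first alternative occurs at most once for each of the $n$ points, and never for $q_m$. The second occurs at most once for each point, and never for $p_1$. Thus $m-1\le2(n-1)$. Summing over the four quarters completes the proof. □

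To pass from segments to vertices, we use the following theorem of Har-Peled (1999): *a single face in an arrangement of $k$ simple polygons with $N$ sides in total has complexity $O(N\alpha(k))$.*

**Lemma 5.6**

Let $Z$ be a union of $k$ bounded plane straight-line trees with $N$ vertices in total. Different trees may cross or overlap. Then $\operatorname{encl}(Z)$ has $O(N\alpha(k))$ vertices and edges.

*Proof.* Surround each tree by a simple polygon that lies within distance $\eta$ of it. This can be done in general position with $O(N)$ sides in total. The unbounded face $U_\eta$ of these polygons has $O(N\alpha(k))$ vertices. It lies in $U=\mathbb R^2\setminus\operatorname{encl}(Z)$, and it contains any given compact subset of $U$ once $\eta$ is small.

Fix small disjoint discs centred at the vertices of $\operatorname{encl}(Z)$. In each disc, some component of the intersection with $U$ is a sector of angle different from $\pi$. If $U_\eta$ had no vertex in the disc, its components in that sector would be convex regions cut off by disjoint chords. Such regions cannot exhaust the sector. For an angle above $\pi$ this follows from convexity, and for an angle below $\pi$ they stay away from the apex.

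So for small $\eta$ every disc contains a vertex of $U_\eta$. The bound on edges follows from planarity. □

*Proof of Theorem 5.1.* (a) For each contact direction, put into $B$ one pair supplied by Lemma 5.3. Proposition 5.1 gives $|B|<8n$.

By Lemma 5.1 and Theorem 4.1, a point of $\partial E$ lies in some $S_i$ or in the relative interior of a nondegenerate bridge. In the second case, Lemma 5.2 places it on a bridge indexed by $B$. All these trees and bridges lie in $E$, so Lemma 2.1(c) applies.

(b) Every leaf of $S_i$ other than $c_i$ is a point $z_{ij}$. Different such leaves can be prolonged away from $c_i$ to different ends of $T_i$, so there are at most $n_i$ of them. Hence at most $n_i$ chains cover $S_i$. One chain suffices if $S_i=\{c_i\}$. Add these pairs to $B$ and apply Lemma 2.1(c) again.

(c) The set in (a) is enclosed by at most $Q^2$ trees, counting bridges, with $O(n)$ vertices in total. Apply Lemma 5.6 and $\alpha(Q^2)=O(\alpha(Q))$.

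(d) Put $m=Q-2$ and $L=\lfloor(K-1)/5\rfloor$. Wiernik and Sharir (1988) construct $m$ segments whose upper envelope has at least $c\,m\alpha(m)$ vertices, for an absolute constant $c>0$. Scale and translate them into $(0,1)\times(1,2)$.

Extend each segment to a continuous nonnegative function on $[0,1]$ with five pieces, by adding two steep ramps and two pieces of height zero. For sufficiently steep ramps, every envelope vertex survives except possibly the at most $2m$ at abscissae of segment endpoints. Alternatively, $m$ disjoint tents give at least $m$ breakpoints. The better of the two choices has at least
$$\max\{c\,m\alpha(m)-2m,\;m\}\ge c\,m\alpha(m)/3$$
breakpoints on its envelope.

Place $L$ compressed copies side by side in $[0,1]$, and extend by zero to $[0,\infty)$. We obtain functions $g_1,\dots,g_m\ge0$, each with at most $5L$ pieces. Their maximum $G$ has $\Omega(QK\alpha(Q))$ breakpoints in $(0,1)$.

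Apply Lemma 3.2 to each $g_k$ with a common small $\varepsilon$. This gives sets $P_k$ of at most $5L+1\le K$ points. Let $P_{Q-1}=\{(-2,0)\}$ and $P_Q=\{(2,0)\}$. For $0<t<1$, the point $(t,\varepsilon g_k(t))$ has a farthest point of $P_k$ above it and another below it. By Lemma 3.1(b), it minimizes $R_k$ on its vertical line. We claim that, for $0<t<1$ and $y\ge0$,
$$(t,y)\in E\iff y\le\varepsilon G(t).\tag{5}$$

If $y>\varepsilon G(t)$, a small downward move improves all $Q$ criteria. If $0\le y\le\varepsilon g_k(t)$, Lemma 3.1(b) provides $a\in F_k((t,y))$ of height at least $y$. This must be an upper point, so it is close to $(0,1)$. For small $\varepsilon$,
$$(t,y)\in[0,1]\times[0,\tfrac14]\subseteq\operatorname{conv}\{(-2,0),(2,0),a\}.$$
Lemma 2.1(a) then gives $(t,y)\in E$, which proves (5). Every breakpoint of $G$ in $(0,1)$ therefore yields a vertex of $E$. □

The order $n$ in parts (a) and (b) is also necessary. If the $P_i$ are the single vertices of a convex $n$-gon, then $E$ is that polygon and all $n$ sides are needed.

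These results lead to the following algorithm, which does not enumerate triples of criteria.

**Algorithm 5.1**

*Input:* $P_1,\dots,P_Q$.

*Output:* The boundary of $E$, in order.

*Steps:*

1. Construct and preprocess all trees $T_i$, and root them at the points $c_i$.
2. Compute all points $z_{ij}$ by Lemma 4.2.
3. On each edge of $T_i$, keep the point $z_{ij}$ farthest from the root, if any. Obtain $S_i$ by one traversal towards the root.
4. Split the family of all trees $S_i$ and all bridges into two halves. Compute the unbounded face of each half recursively, and merge the two faces.
5. Return the boundary of the resulting face.

**Theorem 5.2**

Algorithm 5.1 constructs $E$ in
$$O\big(n\,\alpha(Q)\log Q\log n+Q^2\log^3n\big)$$
time. This is $O(n\log^3n)$ when $Q=O(\sqrt n)$. For every fixed $Q\ge2$ it is $O(n\log n)$, which matches the sorting lower bound.

*Proof.* Correctness follows from Lemma 5.1, Theorem 4.1 and Lemma 2.1(c). Steps 1–3 take $O(n\log n+Q^2\log^3n)$ time.

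For Step 4 we use the red–blue merge of Edelsbrunner, Guibas and Sharir (1990). Given the unbounded faces of two arrangements of segments, of total complexity $N$, it constructs the unbounded face of their overlay in $O(N\log N)$ time. Degeneracies can be removed by carrying out the thickening of Lemma 5.6 symbolically.

The recursion has $O(\log Q)$ levels. By Lemma 5.6, the faces at each level have total complexity $O((n+Q^2)\alpha(Q))$. Step 4 thus takes $O((n+Q^2)\alpha(Q)\log Q\log n)$ time. Since $Q\le n$, this is within the stated bound.

For fixed $Q$, the lower bound follows from Proposition 4.1(b) by repeating the second criterion. □

## 6. CONCLUSIONS

For the unconstrained planar regret model with squared Euclidean distances, the worst-case size of the Pareto set is now known exactly for two criteria with at least two scenarios each. For $Q\ge3$ and $K\ge6$ it is known up to a constant factor. The construction time is optimal for every fixed $Q$.

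For very large $Q$ we do not claim an optimal running time. Algorithm 5.1 computes all $\binom Q2$ bridges, although fewer than $8n$ are needed. It remains open whether these can be found in near-linear time, which would remove the $Q^2$ term. Corresponding bounds in higher dimensions would require new arguments, since ours use the tree structure of the diagrams and the circular order of directions.
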